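# Online Generalized Eigenvalue Decomposition without Commutativity: Dual Pulses and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic generalized Hebbian algorithm (SGHA) computes the leading generalized eigenvector of a pair $(A,B)$ without inverting $B$. All of its suboptimal stationary points are unstable. When $A$ and $B$ commute, its limiting process converges from a random start in time polynomial in the conditioning and logarithmic in the dimension. We show that this fails exponentially without commutativity. We construct positive definite pairs with a constant eigengap, condition numbers $n^{O(1)}$ and $\log d=n^{O(1)}$, on which the process stays almost orthogonal to the optimum for time $n^n$ with high probability. The cause is the dual variable. Between two stationary points it can briefly drop far below both of their eigenvalues, and such a pulse can cancel the growth of the optimal direction.

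## 1 Introduction

We study the rank one generalized eigenvalue decomposition (GEV)

$$x^*=\operatorname{argmin}_{x\in\mathbb R^d}\ -x^\top Ax\quad\text{subject to}\quad x^\top Bx=1,\tag{1}$$

where $A$ and $B$ are symmetric with spectra in $[1/\kappa,\kappa]$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the generalized eigenvalues, let $v_i$ be $B$-orthonormal eigenvectors, and put $\mathsf{gap}=\lambda_1-\lambda_2$. Li, Chen, Yang, Haupt and Zhao [8] solve (1) from independent unbiased samples $A^{(k)}$ and $B^{(k)}$ by the primal-dual method SGHA:

$$x^{(k+1)}=x^{(k)}+\eta\big(A^{(k)}x^{(k)}-(x^{(k)\top}A^{(k)}x^{(k)})B^{(k)}x^{(k)}\big).\tag{2}$$

Its limiting process as $\eta\to0$, with dual variable $y$, is

$$\dot x=(A-yB)x,\qquad y=x^\top Ax.\tag{3}$$

They show that every suboptimal stationary point is unstable. For $AB=BA$, their Theorem 4 bounds the time to reach error $\epsilon$ from a random start by $O(\kappa^3\,\mathsf{gap}^{-1}\log(d/(\epsilon\,\mathsf{gap})))$. They suspect that commutativity is needed only for their proof. The extended version [3] keeps the assumption, and Li and Jordan [7] note that the noncommutative case has no explicit analysis.

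Later guarantees concern other methods. They use a second time scale [2], inject noise [7], are asymptotic [5], or restrict the starting point [1]. On the negative side, eigenvector computation is known to need $\Omega(\log d)$ matrix-vector products [10]. Exponential lower bounds for randomly initialized gradient descent are known for functions assembled from local pieces [4, 11].

We ask whether noncommutativity alone can make (3) slow. This looks unlikely at first. In the example of Du et al. [4], waiting at one saddle contracts the direction needed to leave the next. In GEV, the optimal direction is a direction of negative curvature at every suboptimal stationary point, so waiting only helps.

Our first goal is therefore to understand the transitions between stationary points. We exhibit a transition that gains only $O(\Delta)$ in objective value, during which $y$ drops by an arbitrarily large multiple of $\Delta$. Our second goal is to turn these pulses into a lower bound. Theorem 5 shows that (3) can need time $\exp((\kappa\log d)^{\Omega(1)})$ even when $\mathsf{gap}\ge1/2$. Hence no bound polynomial in $\kappa$, $1/\mathsf{gap}$ and $\log d$ exists. We take from [4] the plan of making each wait longer than the previous one, but the mechanism is different. To our knowledge, this is the first lower bound of this kind for an eigenvalue problem.

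**Notation.** Throughout, $n$ is a sufficiently large integer and $C$ is an absolute constant. We write $\mathcal P$ for a bound of the form $n^{O(1)}$, which may change from line to line. Its exponent may depend on parameters already chosen, but never on $d$, which is chosen last. In particular $\mathcal Pe^{-n}\to0$.

## 2 Characterization of Transitions between Stationary Points

Once the signal $y(t)$ is known, (3) is a linear equation. We build large examples from small ones using this fact.

**Definition 1.** *For a pair $(A,B)$ of symmetric matrices, write $M(y)=A-yB$.* **(1)** *The **propagator** $\Phi(t,s)$ of a signal $y(\cdot)$ is the solution operator of $\dot z=M(y(t))z$.* **(2)** *The **direct sum** of two pairs has matrix $M_1(y)\oplus M_2(y)$.* **(3)** *Their **Kronecker sum** has matrix $M_1(y)\otimes I+I\otimes M_2(y)$.*

The blocks of a direct sum interact only through $y$, and changing the sign of a block is a symmetry of (3). The propagator of a Kronecker sum is $\Phi_1\otimes\Phi_2$ for every signal.

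### 2.1 Potential and Stability Property

Put $b=x^\top Bx$ and $\theta=ye^{1-b}$. Up to constants, $\log\theta$ is the generalized form of the information criterion of Miao and Hua [9]. Along (3),

$$\nabla\theta=2e^{1-b}\dot x,\qquad \dot\theta=2e^{1-b}\|\dot x\|^2,\qquad\theta(\pm v_i)=\lambda_i.\tag{4}$$

Positive superlevel sets of $\theta$ are compact, so solutions exist for all positive times. The Jacobian of (3) is $J(x)=M(y)-2Bx(Ax)^\top$. It is symmetric at each $v_i$, and $J(v_1)\preceq-\min(\mathsf{gap},2\lambda_1)B$.

**Lemma 2** (Potential)**.** *Consider a pair of dimension at most $4$ with $I/\mathcal P\preceq B\preceq10I$. Suppose its generalized eigenvalues lie in $[1/2,2]$ and are at least $1/\mathcal P$ apart. Along any solution with $\theta\ge1/2$:*

*(a) $\|J(x)\|\le C$, and $x$ is within $\mathcal P\|\dot x\|$ of some $\pm v_i$.*

*(b) If $\theta\ge\lambda_{i+1}+\delta$ with $0<\delta<1/2$, then $\theta\ge\lambda_i-\delta$ after a further time $\mathcal P\log(1/\delta)$. Moreover, $\operatorname{dist}(x,\pm v_1)^2\le\mathcal P(\lambda_1-\theta)$.*

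*(c) $|y-\theta|\le C\sqrt{\lambda_1-\theta}$ and $\int(y-\theta)^2dt\le\mathcal P$.*

*Proof.* Since $\theta\le2be^{1-b}$, we have $b\in[0.1,4]$. The bound on $J$ holds on the whole convex set $\{b\le4\}$.

Write $x=\sum c_iv_i$. Then $\|\dot x\|^2\ge\lambda_{\min}(B)\sum(\lambda_i-y)^2c_i^2$, so all but one of the $|c_i|$ are at most $\mathcal P\|\dot x\|$. The identity $x^\top\dot x=y(1-b)$ gives $|1-b|\le\mathcal P\|\dot x\|$. This proves (a).

By (4), $|\theta-\lambda_i|\le C\|x\mp v_i\|^2$. Hence $\dot\theta\ge\min_i|\theta-\lambda_i|/\mathcal P$, which gives the first claim of (b). The remaining claims follow from $|y-\theta|\le C|1-b|$, from (4), and from

$$\lambda_1-\theta=\Big(\lambda_1-\frac yb\Big)+\frac yb\big(1-be^{1-b}\big)\ge\frac14\sum_i(\lambda_1-\lambda_i)c_i^2+\frac{(1-b)^2}{C}.\qquad\blacksquare$$

Next consider the direct sum of a *resident* pair and an *invader* pair, with all spectra in $[1/\mathcal P,\mathcal P]$. Assume the following.

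- The leading generalized eigenpair $(\lambda,v)$ of the resident satisfies $J(v)\preceq-I/\mathcal P$.
- The top eigenvalue $\gamma$ of $M_{\rm inv}(\lambda)$ is at least $1/\mathcal P$ and exceeds the others by at least $1/\mathcal P$.

Let $u$ be a unit eigenvector for $\gamma$. Put $\varrho(t)=e^{\gamma t-n}$ and $|x|_t=\|x_{\rm res}\|+\|x_{\rm inv}\|/\varrho(t)$. The next lemma is a quantitative form of the strong unstable manifold theorem.

**Lemma 3** (Takeover)**.** *(a) There is a solution $\bar x$ of (3), called the **takeover**, with $|\bar x-(v,\varrho u)|_t\le\mathcal P\varrho^2$ for $t\le0$. It depends continuously on the data, and $\theta(\bar x(0))\ge\lambda+e^{-3n}$.*

*(b) Let $\dot x=(M(x^\top Ax)+E(t))x$ with $E$ block diagonal. If $\delta=|x-\bar x|_{-L}+\int_{-L}^0\|E\|\,dt\le e^{-n}$, then $|x-\bar x|_t\le\mathcal P\delta$ on $[-L,0]$.*

*(c) Changing the two pairs by at most $\delta\in[e^{-\mathcal P},e^{-2n}]$ in norm changes $\bar x(0)$ by at most $\mathcal P\delta$.*

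*Proof.* Take two curves $x,x'$ that solve (3) up to a total defect $\beta(t)$, measured in $|\cdot|_t$. Suppose $|x'-(v,\varrho u)|_t\le\varrho$ and $|x-x'|_t\le e^{-n/2}$. Let $\delta_1$ and $\delta_2$ be the resident and invader terms of $|x-x'|_t$. Then $|y'-\lambda|\le\mathcal P\varrho$ and $|y-y'|\le\mathcal P(\delta_1+\varrho^2\delta_2)$. Since $M_{\rm inv}(\lambda)\preceq\gamma I$,

$$\dot\delta_1\le-\delta_1/\mathcal P+\mathcal P\varrho^2\delta_2+\beta,\qquad\dot\delta_2\le\mathcal P\delta_1+\mathcal P\varrho\,\delta_2+\beta.$$

A suitable combination $D=\delta_2+\mathcal P\delta_1$ thus satisfies $\dot D\le\mathcal P\varrho D+\mathcal P\beta$. As $\int_{-\infty}^0\mathcal P\varrho\le1$, we obtain

$$|x-x'|_t\le\mathcal P\Big(|x-x'|_{-L}+\int_{-L}^t\beta\Big).\tag{5}$$

In each application below, (5) also maintains the assumed bound $e^{-n/2}$.

The curve $(v,\varrho u)$ has defect at most $\mathcal P\varrho^2$. By (5), exact solutions started on it at time $-L$ satisfy the bound in (a). By (5) again, they converge as $L\to\infty$, uniformly in the data. Their limit is $\bar x$. The bound on $\theta$ follows from (4) and $\|\dot{\bar x}\|\ge\gamma\varrho/2$.

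Part (b) is (5) with $x'=\bar x$. For (c), note that $v,u,\gamma$ move by at most $\mathcal P\delta$, and apply (b) from the time at which $\varrho=\delta$. $\blacksquare$

### 2.2 Monotone vs. Pulsed Dual Variable

A nondecreasing signal $y\le\lambda_1-\epsilon$ cannot suppress growth. To see this, solve $-\dot\zeta=M(y)\zeta$ backward from the top eigenvector of $M(y(T))$. The quotient $\zeta^\top M\zeta/\|\zeta\|^2$ is nonincreasing in $t$, so $\|\Phi(T,0)\|\ge e^{\epsilon\lambda_{\min}(B)T}$. We therefore look for a takeover in which $y$ is far from monotone.

Let $\Delta=n^{-5}$ and $\varepsilon\in\mathbb R^2$. In coordinates $(f,q,p)$, define the *generator*

$$A_G=\begin{pmatrix}10(1+\Delta)&\varepsilon_1&\varepsilon_2\\ \varepsilon_1&1+3\Delta&\Delta^{3/2}\\ \varepsilon_2&\Delta^{3/2}&\Delta(1+3\Delta)\end{pmatrix},\qquad B_G=\operatorname{diag}(10,1,\Delta).$$

We write $\mathcal P_0$ for a bound $\mathcal P$ that does not depend on $\varepsilon$. Fix $\|\varepsilon\|=\exp(-n^{C_1})$, with $C_1$ so large that $e^{\mathcal P_0}\|\varepsilon\|\le e^{-n^2}$ for each of the finitely many bounds $\mathcal P_0$ below. The generalized eigenvalues $\lambda_f<\lambda_-<\lambda_+$ of the generator are then within $e^{-n^2}$ of $1+\Delta$, $1+2\Delta$ and $1+4\Delta$.

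Let $M'(y)$ be the lower right $2\times2$ block of $A_G-yB_G$. Direct comparison gives

$$10(1+\Delta-y)\ge\lambda_{\max}(M'(y))+2\Delta\qquad\text{for }y\le1+\Delta/2.\tag{6}$$

**Lemma 4** (Pulse)**.** *For some direction of $\varepsilon$, the takeover of the scalar pair $(1,1)$ by the generator satisfies $y_{\min}:=\min_ty(t)\le1-10n\Delta$, and reaches $\theta\ge\lambda_-+e^{-n}$ by time $\mathcal P$.*

*Proof.* Write the orbit as $(r,f,w)$, with resident $r$ and $w=(q,p)$. By (6), Lemma 3 applies with $\gamma=(10+o(1))\Delta$ and with $u$ close to the positive $f$ axis. Lemma 2(c) gives $|y-1|\le C\sqrt\Delta$ at all times. Steps 1 and 2 hold uniformly in the direction of $\varepsilon$.

*Step 1: the orbit reaches $v_f$, the eigenvector for $\lambda_f$.* For $\varepsilon=0$ we have $w\equiv0$. By Lemmas 3(a) and 2(b), that orbit is within $e^{-2n}$ of $v_f$ at some time $t_1\le\mathcal P_0$. It also has $f\ge e^{-\mathcal P_0}$ on $[0,t_1]$. By Lemma 3(c) and Gronwall's inequality, the actual orbit has $f>0$ on $(-\infty,t_1]$ and is within $2e^{-2n}$ of $v_f$ at time $t_1$.

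*Step 2: the orbit leaves $v_f$.* Suppose it stays within $e^{-n}$ of $v_f$ on $[t_1,t_2]$. Let $\Psi$ be the propagator of $M'(y(t))$. Since $\dot w=M'w+f\varepsilon$,

$$w(t_2)=\Psi(t_2,t_1)\Gamma\varepsilon,\qquad\Gamma=\int_{-\infty}^{t_2}f(s)\Psi(t_1,s)\,ds.$$

There is no boundary term, because for $s\le0$ we have $f,w=O(e^{\gamma s})$ and $M'\preceq4\Delta I$. On $[t_1,t_2]$ we have $M'\succeq\Delta^2I/2$. Thus $\|\Gamma\|\le e^{\mathcal P_0}$. Bilinearity of the determinant gives

$$\det\Gamma=\iint f(s)f(s')\,\det\Psi(t_1,s')\,\Psi_{11}(s',s)\,ds\,ds'.$$

The off-diagonal entry of $M'$ is positive, so $\Psi(s',s)$ has positive diagonal for $s'\ge s$. So does its inverse, since it is a $2\times2$ matrix with positive determinant. The integrand is therefore positive. The square $[-1,0]^2$ alone gives $\det\Gamma\ge e^{-\mathcal P_0}$. Consequently

$$1\ge\|w(t_2)\|\ge e^{\Delta^2(t_2-t_1)/2-\mathcal P_0}\|\varepsilon\|,$$

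and the orbit leaves the ball by time $\mathcal P$.

By Lemma 2(a) and (4), $\theta$ gains at least $e^{-2n}/\mathcal P$ while the distance to $v_f$ grows from $e^{-n}/2$ to $e^{-n}$. Since $\theta(t_1)\ge\lambda_f-Ce^{-4n}$, it then exceeds $\lambda_f+e^{-3n}$. By Lemma 2(b), $\theta(t_3)\ge\lambda_--e^{-n}$ for some $t_3\le\mathcal P$.

*Step 3: choice of $\varepsilon$.* By Lemma 2(c), after time $t_3$ we have $y\ge1+1.4\Delta$ outside a set of times of measure $\mathcal P_0$. The equations $\dot r=(1-y)r$ and $\dot f=10(1+\Delta-y)f+\varepsilon^\top w$ then give

$$|r|+|f|\le e^{\mathcal P_0}\big(e^{-\Delta(t-t_3)}+\|\varepsilon\|\big)\le e^{-n}\qquad(t\ge t_4),$$

where $t_4\le\mathcal P$ does not depend on the direction of $\varepsilon$. Put $t_5=t_4+1/\Delta$. Replacing $\varepsilon$ by $-\varepsilon$ replaces $w$ by $-w$. Hence $q(t_5)$ is an odd continuous function on a circle, and we can choose $\varepsilon$ with $q(t_5)=0$ and $p(t_5)\ge0$.

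*Step 4: the pulse.* Put $\hat p=\sqrt\Delta\,p$. On $[t_4,t_5]$,

$$y=q^2+\hat p^2+O(\Delta),\qquad\dot{\hat p}=O(\Delta^{3/2}),\qquad\dot q=(1+3\Delta-y)q+\Delta\hat p+O(e^{-n}).$$

Since $q(t_5)=0$ and $y=1+O(\sqrt\Delta)$, the first two relations give $\hat p=1+O(\sqrt\Delta)$ and $|q|\le C\Delta^{1/4}$ on the whole interval.

Suppose $y\ge1-10n\Delta$ on this interval. As $n\Delta^{1/4}\to0$, the third relation gives $\dot q\ge\Delta/2$ whenever $q\le0$. Integrating backward from $t_5$ yields $q(t_4)\le-1/2$, a contradiction.

Finally, $\dot q(t_5)\ge\Delta/2$ and $\|J\|\le C$ imply $\|\dot x\|\ge\Delta/C$ on $[t_5,t_5+1]$. There $\theta$ gains $\Delta^2/C$, which takes it above $\lambda_-+e^{-n}$. $\blacksquare$

The pulse raises the resting value of $y$ by only about $4\Delta$. If we stack $n/2$ such takeovers, every pulse therefore still dips below all of the resting values.

## 3 An Exponential Lower Bound without Commutativity

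**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For every large $n$ there are $d\le\exp(n^{C_0})$ and symmetric $A,B\in\mathbb R^{d\times d}$, with spectra in $[n^{-C_0},n^{C_0}]$, $\lambda_1\ge1.9$ and $\lambda_2\le1.4$, such that if $x(0)$ is uniform on the unit sphere, then with probability at least $1-e^{-n}$ the solution of (3) satisfies*

$$|v_1^\top Bx(t)|\le d^{-1/5}\le e^{-n}\qquad\text{for all }0\le t\le n^n.$$

**Corollary 6.** *Run (2) on this pair from the same initialization, with independent i.i.d. sequences of unbiased samples having finite second moments. For all sufficiently small $\eta$, with probability at least $1-2e^{-n}$ we have $|v_1^\top Bx^{(k)}|\le2e^{-n}$ for all $k\le n^n/\eta$.*

*Proof.* The increment of (2) has conditional mean $\eta$ times the vector field (3), and conditional variance $O(\eta^2)$ on bounded sets. Stop the iteration on leaving a large ball. Doob's and Gronwall's inequalities then give convergence in probability to the solution of (3), uniformly on $[0,n^n]$; see [6]. $\blacksquare$

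Note that Theorem 5 is a worst-case statement about the limiting process. The entries of the pair are tuned to very high precision, and we make no claim for moderate step sizes, where noise may destroy the cancellation. The dimension is exponentially large, so bounds polynomial in $d$ itself are not excluded.

The proof has two parts. (1) We build a ladder of blocks that take over one after another, and attach to the later blocks *filters* that each pulse almost annihilates. (2) We show that a long wait makes the next pulse very precise. This makes the cancellation very precise, and so the following wait is much longer.

### 3.1 Construction

**Cores:** Put $c=1+4\Delta+\Delta^2$, $\sigma_0=1$, and $\sigma_k=n^{-2}$ for $k\ge1$. For $0\le m\le n$ and $k=\lfloor m/2\rfloor$, *core* $m$ is the pair

$$\sigma_k\,(1,\,c^{-k})\quad(m\text{ even}),\qquad\sigma_k\,(A_G,\,c^{-k}B_G)\quad(m\text{ odd}).$$

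Its leading generalized eigenvalue is $c^k$ or $c^k\lambda_+$, respectively. Let $y_j^0$ be the dual signal of the takeover of core $j-1$ by core $j$.

For $j=2k+1$, the substitution $x\mapsto(c^k/\sigma_k)^{1/2}x(\sigma_kt)$ shows that $y^0_j$ is $c^k$ times the signal of Lemma 4, up to an affine change of time. For even $j$, the potential rises by $O(\Delta^2)$, so $y_j^0\ge1-C\Delta$ by Lemma 2(c). By Lemmas 2–4, there is $\tau\in[n,\mathcal P]$ such that all these takeovers are within $e^{-n}$ of the new leading eigenvector for $t\ge\tau$. Also $y_j^0=1+o(1)$ and $|\dot y_j^0|\le C$.

For odd $i=2k+1\le n$, define a threshold and a midpoint,

$$\ell_i=c^ky_{\min}+2\Delta\le1-6n\Delta,\qquad\nu_i=c^k(1+2\Delta).$$

The minima of successive pulses increase by at least $3.9\Delta$. Hence

$$\begin{aligned}&y_i^0\le\ell_i-1.5\Delta&&\text{on a subinterval of }[0,\tau]\text{ of length }\Delta^2,\\&y_j^0\ge\ell_i+1.5\Delta&&\text{at all times, for every }j>i.\end{aligned}\tag{7}$$

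**Filters:** Set

$$g=\Delta^4/\tau,\qquad\omega=e^{-n^2\tau},\qquad\mu=3\Delta^{-3}\log(1/\omega),\qquad R=\lceil g^{-4}\rceil.$$

All of $1/g$, $\mu$ and $R$ are at most $\mathcal P$. For odd $i\le n$, *filter* $i$ is the pair whose matrix $M(y)$ is

$$N_i(y)=\begin{pmatrix}0&\omega_i(\nu_i-y)&0\\ \omega_i(\nu_i-y)&g(1-2y)&g\\0&g&\mu(\ell_i-y)\end{pmatrix},$$

where $\omega_i\in[0,\omega]$ is chosen in Lemma 8. Its lower right $2\times2$ block $H_i$ satisfies

$$H_i(y)\preceq-0.9gI\qquad\text{whenever }y\ge\ell_i+\Delta.\tag{8}$$

**Blocks:** Let core $n+1$ be the scalar pair $(2g,g)$. For $1\le m\le n+1$, *block* $m$ is the Kronecker sum of core $m$ and

$$K_{mi}=R^{1+\min(m-i,\,3)}$$

copies of filter $i$, for each odd $i<m$. These blocks have total dimension $d_0\le e^{\mathcal P}$. Put $Q=\log d_0+5n$.

Block $0$ is $(I,I)$ in dimension $d-d_0$. Its direction is constant under (3), so we replace it by its norm, which evolves as core $0$. The pair $(A,B)$ is the direct sum of blocks $0,\dots,n+1$. Finally set

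$$d=\lceil\exp(n^{C_2})\rceil,\qquad S_j=\tfrac12R^{j-1}\log d,\qquad L_j=S_j/\sqrt R,$$

with $C_2$ so large that $S_1/R$ exceeds $n$ times every bound $\mathcal P$ below. For $j\le n+3$ we have $S_j=n^{O(n)}$, so $\omega S_j$ and $\|\varepsilon\|S_j$ are at most $e^{-n}$.

**Spectral properties:** Suppose first that all $\omega_i=0$. Each block then splits into a copy of its core and an *excited* part, in which at least one filter lies in its last two coordinates.

The pair defining $H_i$ satisfies $0.49B\preceq A\preceq B$ and $B\succeq2gI$. So core $n+1$ contributes the generalized eigenvalue $2$, and all others lie in $[0.49,4/3]$. The full pair has $gI\preceq B\preceq\mathcal PI$. Restoring the $\omega_i$ changes it by at most $\mathcal P\omega$. This proves the spectral claims of Theorem 5, and shows that $v_1$ lies in block $n+1$.

For $j\le n$, let $(\Lambda_j,V_j)$ be the leading generalized eigenpair of block $j$. It is within $\mathcal P\omega$ of that of core $j$. For $m>j$, let $(\gamma_{mj},U_{mj})$ be the top eigenpair of the matrix $M(\Lambda_j)$ of block $m$. The unit vector $U_{mj}$ is the tensor product of the top eigenvectors of the factors. By (6), (8) and the same perturbation argument:

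- **(P1)** On blocks $0,\dots,j$ we have $J(V_j)\preceq-gI/2$.
- **(P2)** Each $\gamma_{mj}$ exceeds the other eigenvalues of its matrix by at least $g/2$. Also $|\gamma_{mj}|\le1$, and $\gamma_{j,j-1}\ge g$ for $1\le j\le n$.
- **(P3)** We have $\gamma_{1,0}\ge9\Delta$, and $|\gamma_{m,0}|\le C\Delta/n$ for $m\ge2$.

### 3.2 Convergence Analysis

**Pulse Characterization:** For $1\le j\le n$, let $\bar x_j$ be the takeover of blocks $0,\dots,j-1$ by block $j$, and let $\bar y_j$ be its dual signal. Both depend only on the $\omega_i$ with $i<j$.

**Lemma 7.** *For all choices of $\omega_i\in[0,\omega]$:*

*(a) On $[0,\tau]$, $|\bar y_j-y_j^0|\le e^{-n}$. For $t\le0$, $|\bar y_j-\Lambda_{j-1}|\le e^{-n/2+gt/4}$. For $t\ge\tau$, $\|\bar x_j\mp V_j\|+|\bar y_j-\Lambda_j|\le e^{-n/2-g(t-\tau)/4}$.*

*(b) Let $x$ be a perturbed solution as in Lemma 3(b), on an interval $[-L,T]$. If $\delta=|x-\bar x_j|_{-L}+\int_{-L}^T\|E\|\,dt\le\omega$, then $\|x-\bar x_j\|\le e^{\mathcal P}\delta$ on that interval.*

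*Proof.* Lemma 3 covers $t\le0$. When all $\omega_i=0$, $\bar x_j$ is the takeover of the cores. Blocks $0,\dots,j$ contain only filters $i<j$, and these have $N_i(y_j^0)\preceq0$ by (7) and (8). So the symmetric part of $J$ is at most $CI$ along this orbit, with $C$ independent of $\mu$ and $R$.

Since $J$ is $\mathcal P$-Lipschitz, the same holds within distance $e^{-n}$ of the orbit, for all admissible $\omega_i$. Errors therefore grow by a factor of at most $e^{C\tau}$ on $[0,\tau]$, and $\mathcal P\omega e^{C\tau}\le e^{-2n}$. After time $\tau$, all orbits concerned are within $Ce^{-n}$ of $\pm V_j$, where the flow contracts at rate $g/4$ by (P1). $\blacksquare$

**Cancellation Characterization:** Fix $j$ and write $L=L_j$. For a filter or a core, let $u_-$ and $u_+$ be its top unit eigenvectors at $y=\Lambda_{j-1}$ and $y=\Lambda_j$, with positive first coordinate.

**Lemma 8.** *Let $\bar\Phi$ be the propagator of filter $i$ under $\bar y_j$, and put $\mathcal T=u_+^\top\bar\Phi(L,-L)u_-$.*

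*(a) $\|\bar\Phi(t,s)\|\le e^{\mathcal P}$ for $-L\le s\le t\le L$, and $\|\bar\Phi(L,-L)-\mathcal Tu_+u_-^\top\|\le e^{\mathcal P-gL/8}$.*

*(b) If $i\ne j$, then $\mathcal T\ge1/4$ for every $\omega_i\in[0,\omega]$.*

*(c) If $i=j$, then $\mathcal T=e^{-S_j/R}$ for some $\omega_j\in[0,\omega]$.*

*Proof.* (a) By (8), $N_i\preceq\omega I$ outside $[0,\tau]$. Inside, $\|N_i\|\le\mathcal P$. This gives the first bound. By Lemma 7(a) and Duhamel's formula, the propagator on $[-L,-L/2]$ is within $\mathcal Pe^{-gL/8}$ of a multiple of $u_-u_-^\top$. The same holds on $[L/2,L]$ with $u_+$. Multiplying the three pieces gives the second bound.

(b), (c) If $\omega_i=0$, then $\mathcal T=1$. Let $\omega_i>0$ and $\phi=\nu_i-\bar y_j$. Conjugation by $\operatorname{diag}(1,-1,-1)$ reverses the sign of $\phi$ and preserves $\mathcal T$. We may thus assume $\phi\ge\Delta$ for $t\le0$. For $t\ge\tau$ we then have $\varsigma\phi\ge\Delta$, where $\varsigma=-1$ if $i=j$ and $\varsigma=1$ otherwise.

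Let $z=(z_0,z_1,z_2)=\bar\Phi(t,-L)u_-$. For $t\le0$ the couplings in $N_i$ are positive. By Perron–Frobenius, $u_-$ and hence $z$ are positive, and $z_0$ increases. The ratio $h=(z_1,z_2)/z_0$ solves

$$\dot h=H_ih+\omega_i\phi\,(e_1-h_1h).$$

This equation preserves the bound $\|h\|\le2\omega_i/g$, and under that bound $\dot h_1\ge\omega_i\Delta-2gh_1$. The initial ratio is stationary for the equation frozen at $\Lambda_{j-1}$, so it satisfies $\|h\|\le2\omega_i/g$ and $h_1\ge\omega_i\Delta/(2g)$. Therefore

$$z_0(0)\ge\tfrac12,\qquad z_1(0)\ge\frac{\omega_i\Delta}{2g}z_0(0),\qquad z_2(0)\ge0.\tag{9}$$

We claim that $\omega_i|z_0|\le(6g/\Delta)z_1$ on $[0,\tau]$. While this holds, $z_2\ge0$ and $\dot z_1\ge-(7g/\Delta)z_1+gz_2$. Since $g\tau=\Delta^4$, for $0\le s\le t$ we get

$$z_1(s)\le2z_1(t),\qquad|z_0(t)-z_0(0)|\le2\omega_i\tau z_1(t).\tag{10}$$

With (9), this gives $\omega_i|z_0|\le(4g/\Delta+2\omega_i^2\tau)z_1$, which proves the claim.

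The vector $\zeta=\bar\Phi(L,\tau)^\top u_+$ comes from the time-reversed equation. The argument for (9) gives $\zeta_0\ge1/2$, $\varsigma\zeta_1\ge\omega_i\Delta\zeta_0/(2g)$ and $\varsigma\zeta_2\ge0$. Since $\mathcal T=\zeta^\top z(\tau)$, (10) yields

$$\varsigma\big(\mathcal T-\zeta_0z_0(0)\big)\ge\zeta_0\,\omega_iz_1(\tau)\Big(\frac{\Delta}{2g}-2\tau\Big)\ge\zeta_0\,\omega_iz_1(\tau).\tag{11}$$

For $\varsigma=1$ this proves (b).

Now let $i=j$ and $\omega_j=\omega$. On the interval in (7), $\dot z_2\ge gz_1(0)/2+\mu\Delta z_2$. Hence

$$z_1(\tau)\ge\frac g2\int_0^\tau z_2\,dt\ge\frac{e^{\mu\Delta^3}}{\mathcal P}z_1(0)>\omega^{-2}z_1(0)\ge\omega^{-1}z_0(0).$$

By (11), $\mathcal T<0$. The signal $\bar y_j$ does not depend on $\omega_j$, and $\mathcal T=1$ at $\omega_j=0$. The intermediate value theorem gives (c). $\blacksquare$

We choose $\omega_1,\omega_3,\dots$ in this order by Lemma 8(c). This completes the definition of $(A,B)$. Taking tensor powers multiplies the exponent of the cancellation, as the next lemma records.

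**Lemma 9.** *Let $m>j$. Let block $m$ evolve on $[-L,L]$ under a signal with $|y-\bar y_j|\le e^{-gL/3}$, starting within angle $e^{-gL/2}$ of $\pm U_{m,j-1}$. Then $\|x^m(t)\|\le e^{3L}\|x^m(-L)\|$ throughout, and $x^m(L)$ is within angle $o(1)$ of $\pm U_{mj}$. Moreover, with $K_{mj}=0$ for even $j$,*

$$\Big|\log\frac{\|x^m(-L)\|}{\|x^m(L)\|}-\frac{K_{mj}S_j}R\Big|\le3L.$$

*Proof.* We show that the propagator $\Phi=\Phi(L,-L)$ of each factor has a *gain* $G>0$ with

$$\Phi u_-=G\big(u_++O(e^{-n})\big),\qquad\|\Phi\|\le e^{\mathcal P}G.\tag{12}$$

For a filter, Duhamel's formula and Lemma 8(a) give $\Phi=\mathcal Tu_+u_-^\top+O(e^{-gL/9})$. As $gL\ge g^{-1}S_j/R$, (12) holds with $G=\mathcal T$. This gain is $e^{-S_j/R}$ for filter $j$ and lies in $[1/4,e^{\mathcal P}]$ for the others. For a scalar core, (12) is trivial.

Consider core $m=2k+1$. The potential of the takeover of core $j-1$ by core $j$ is at most $c^k$. By Lemmas 2(c) and 7(a), $c^{-k}y\le1+\Delta/2$ outside a set $Z$ of measure $\mathcal P_0$. By (6), the ratio $h=\|w\|/f$ satisfies

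$$\dot h\le(C\mathbf 1_Z-\sigma_k\Delta)h+\|\varepsilon\|(1+h^2).$$

It starts below $\mathcal P_0\|\varepsilon\|$, so $h\le e^{\mathcal P_0}\|\varepsilon\|\le e^{-n}$ throughout. Also $\dot f/f\ge\lambda_{\max}(M(y))-C\mathbf 1_Z-2\|\varepsilon\|$. Thus (12) holds with $G=f(L)$.

Every core has $\|M(y)\|\le1$, so its gain satisfies $|\log G|\le2L+1$. The propagator of the block is a tensor product of at most $\mathcal P$ factors. By (12),

$$x^m(L)=\pm\|x^m(-L)\|\Big(\prod G\Big)\Big(U_{mj}+O\big(\mathcal Pe^{-n}+e^{\mathcal P-gL/2}\big)\Big).$$

This gives the last two claims. The first follows from $\|M(y)\|\le1$ for the core and Lemma 8(a) for the filters. It uses the hypothesis on $y$ only up to time $t$. $\blacksquare$

**Proof of Theorem 5.** Call $-\log\|x^m\|$ the *depth* of block $m$. Since $K_{mi}S_i/R=S_{\min(m,i+3)}$, its intended depth before takeover $j\le m$ is

$$D_{mj}=S_1+\sum_{i<j,\ i\text{ odd}}S_{\min(m,\,i+3)}.$$

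We have $S_j\le D_{jj}\le2.1S_j$, and $D_{mj}\ge S_{j+1}$ when $m>j\ge2$. We construct times $0=s_1<\dots<s_{n+1}$ such that at time $s_j$:

1. Blocks $0,\dots,j-1$ are within distance $e^{-2Q}$ of $\pm V_{j-1}$.
2. For $m\ge j$, the angle between $x^m$ and $\pm U_{m,j-1}$ has tangent $h_m\le e^Q$.
3. For $m\ge j$, the depth of block $m$ is within $S_j/10$ of $D_{mj}$.

*Initialization.* Write $x(0)=\xi/\|\xi\|$ with $\xi$ standard Gaussian. With probability at least $1-e^{-n}$,

$$\|\xi\|^2\in[d/2,2d],\qquad\sum_{m\ge1}\|\xi^m\|^2\le d_0e^{2n},\qquad|U_{m,0}^\top\xi^m|\ge e^{-2n}\ \text{ for all }m\ge1.$$

These imply the three statements for $j=1$. The rest of the proof is deterministic. Suppose the statements hold for some $j\le n$, and put $L=L_j$ and $\gamma=\gamma_{j,j-1}$.

*The wait.* Let $\chi$ be the distance in statement 1, and let $\alpha_m=|U_{m,j-1}^\top x^m|$. The wait ends when $\alpha_j$ reaches $e^{-\gamma L-n}$. Suppose provisionally that $\chi\le2e^{-2Q}$, and that $h_m\le2e^Q$ and $\|x^m\|\le e^{-gL/2}$ for all $m\ge j$.

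Then $|y-\Lambda_{j-1}|\le\mathcal P(\chi+e^{-gL})$. By (P2), $\dot h_m\le-gh_m/2+\mathcal P|y-\Lambda_{j-1}|(1+h_m)^2$. Together with (P1), we obtain

$$\dot\chi\le-\frac g4\chi+\mathcal Pe^{-gL},\qquad\dot h_m\le-\frac g3h_m+\mathcal P(\chi+e^{-gL}),\qquad\Big|\frac{\dot\alpha_m}{\alpha_m}-\gamma_{m,j-1}\Big|\le\mathcal Pe^{-Q}.$$

The length of the wait therefore lies between $S_j/2$ and $3S_j/\gamma$. Meanwhile the depth of a block $m>j$ changes by at most $4S_j/g$, which is below $S_{j+1}/100$. For $j=1$ it changes by at most $S_1/10$, by (P3). In both cases it stays above $0.8S_j$. Since also $\|x^j\|\le(1+h_j)\alpha_j$, all provisional bounds persist. At the end of the wait, $\chi$ and all $h_m$ are at most $e^{-gL/2}$.

*The takeover.* Shift time so that the wait ends at $-L$, and change signs of blocks if necessary. By Lemma 3(a), blocks $0,\dots,j$ start within $3e^{-gL/2}$ of $\bar x_j$ in the norm $|\cdot|_{-L}$. The later blocks act on them through $E=-\iota B$, where $\iota$ is the contribution of the later blocks to $y$.

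As long as $\iota\le e^{-S_j}$, Lemma 7(b) keeps blocks $0,\dots,j$ within $e^{-gL/3}$ of $\bar x_j$, and $y$ within $e^{-gL/3}$ of $\bar y_j$. Lemma 9 then keeps the later blocks at depth at least $0.8S_j-3L\ge0.7S_j$, so $\iota\le\mathcal Pe^{-1.4S_j}$. Hence these bounds hold on all of $[-L,L]$.

Let $s_{j+1}$ be the end of this window. Statement 1 follows from Lemma 7(a), and statement 2 from Lemma 9. By Lemma 9, the error in statement 3 is at most $S_j/10+4S_j/g+3L\le S_{j+1}/10$. This completes the induction.

*Conclusion.* Up to time $s_{n+1}\ge S_n/2\ge n^n$, block $n+1$ has depth at least $S_1/2$, so its norm is at most $d^{-1/4}$. Since $v_1$ lies in that block,

$$|v_1^\top Bx(t)|\le\|B\|^{1/2}d^{-1/4}\le d^{-1/5}.\qquad\blacksquare$$
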